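\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\Nad}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\LARGE \bf Inertia and the Nadir of the aggregate power system frequency:\\ Monotone versus passive governors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For under-damped linear machines with a common first-order turbine and parameters proportional to rating, Paganini and Mallada proved that the Nadir of the system frequency decreases with inertia. Their proof differentiates a closed-form expression, which is not available for governors with several stages, delays, deadbands or ramp limits.

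We work with the aggregate frequency model and measure the Nadir up to the first return of the frequency to its nominal value, if there is one. We prove that inertia never worsens it, for every governor that is Lipschitz and monotone as an input-output map, nonlinear and of any order. Multiplying the inertia by $\alpha>1$ multiplies the Nadir by a factor in $[1/\alpha,1]$, and in $[\alpha^{-p/(p+1)},1]$ for linear chains of at most $p$ lags. These bounds are sharp. They apply exactly to the center of inertia of proportional linear machines on a lossless network, and with an explicit error to other monotone machines.

Monotonicity cannot be dropped: any stable rational governor whose step response decreases somewhere can be combined with monotone ones so that more inertia gives a worse Nadir. Passivity is no substitute. Over passive linear governors of order $\nu$, the largest factor by which added inertia multiplies the $\mathcal L_\infty$ norm of the frequency lies between $\lfloor\nu/2\rfloor$ and $2e(\nu+2)$.
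\end{abstract}

\section{Introduction}\label{sec.intro}

After the loss of a large generator, the frequency of a power grid falls until the remaining units make up the deficit. The extreme deviation, or Nadir, decides whether load is shed. As converters displace rotating mass, it is natural to protect the Nadir by requiring a minimum level of inertia. Such a rule presupposes that more inertia cannot make matters worse. This needs proof, because governors act in feedback: a heavier system falls more slowly, but it also calls for less power along the way.

For a first-order turbine the Nadir has a closed form \cite{anderson}. Paganini and Mallada \cite{pm17} showed that, when machine parameters are proportional to rating, this single-machine response is exactly the motion of the center of inertia (COI) of the network. In the under-damped case they proved that the Nadir is a decreasing function of inertia, and that the rate of change of frequency (RoCoF) is largest at the initial instant \cite[Props.~4 and 5]{pm17}. The journal version \cite{pm20} develops the network decomposition for passive machines, but its Nadir and RoCoF results still use the first-order turbine. Inverter controls are added to that turbine model in \cite{jpm}.

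Richer models have been approached in two ways. One line of work shows that a tightly connected heterogeneous network follows an aggregate machine, for linear dynamics \cite{pm20,mpm21,mpm23} and for static nonlinear damping \cite{liu}. With turbines the aggregate is of high order, and the dependence of its Nadir on inertia is left open. The other line seeks Nadir constraints for scheduling. There the feedback is often replaced by prescribed ramps \cite{badesa,zou}. The recent preprint \cite{envelope} retains two-stage governors with deadband and saturation, and derives a sufficient condition for security from the time the frequency takes to pass between successive levels. We know of no earlier characterization of the governors for which inertia is guaranteed not to hurt.

This paper gives one. The relevant property is that a larger history of frequency deviations never produces less corrective power; we call such governors \emph{monotone}. The Nadir is measured up to the first return of the frequency to nominal. For the aggregate model we obtain the following.
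\begin{itemize}
\item For every Lipschitz monotone governor, the Nadir is the value at the first stationary point, it is nonincreasing in inertia, and its product with inertia is nondecreasing (Theorem~\ref{thm.main}).
\item A stable rational governor with nonnegative feedthrough preserves the benefit of inertia, in combination with every monotone governor, if and only if it is itself monotone (Theorem~\ref{thm.converse}).
\item For linear chains of $p$ lags, the sharp exponent for the effect of inertia is $p/(p+1)$ (Proposition~\ref{prop.exponent}). For first-order turbines with arbitrary time constants, and for linear monotone governors with overshoot up to $100\%$, our Nadir equals the $\mathcal L_\infty$ norm and the RoCoF is maximal at $t=0$ (Proposition~\ref{prop.linf}). The two results of \cite{pm17} quoted above are special cases.
\item For passive governors of order $\nu$, any prescribed increase of inertia can multiply the $\mathcal L_\infty$ norm by a factor of order $\nu$, and by no more (Theorem~\ref{thm.passive}).
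\end{itemize}
For networks that do not aggregate exactly, Propositions~\ref{prop.net} and~\ref{prop.conn} place the COI Nadir between two Nadirs of the aggregate model.

Our main tool compares two trajectories at equal frequencies rather than at equal times. This idea comes from the trajectory crossing lemma of Kaplan and Yorke \cite{ky} for equations with a single delay, and the physical mechanism is the one exploited in \cite{envelope}. Comparison theorems for linear delay inequalities go back to Myshkis (see \cite{morgenthal}), and order-preserving input-output maps are the subject of \cite{as}.

Section~\ref{sec.model} sets up the model and proves the comparison principle. Section~\ref{sec.inertia} contains the main theorem and its converse. Linear machines are treated in Section~\ref{sec.linear} and non-proportional networks in Section~\ref{sec.net}. Section~\ref{sec.concl} concludes, and the longer proofs are in the appendices.

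\section{Dynamic model with monotone governors}\label{sec.model}

Let $n$ generator buses be at equilibrium until $t=0$, when a power step $u_i$ is applied at bus $i$. The deviations of angle and frequency obey
\begin{equation}\label{eq.net}
\dot\theta_i=w_i,\qquad m_i\dot w_i=u_i-Q_i[w_i]-p_i^e(\theta),
\end{equation}
with inertias $m_i>0$. The network is lossless: $p^e$ is a Lipschitz map with $p^e(0)=0$ and $\sum_ip_i^e\equiv0$. This covers sinusoidal power flows as well as the linear model $p^e=L\theta$, where $L$ is a weighted Laplacian. The term $Q_i[w_i]$ collects all the power that responds to the local frequency, damping included.

\subsection{A family of governors}

Let $\Sig$ be the set of continuous functions $\R\to\R$ that vanish for $t\le0$, and write $x^+=\max(x,0)$. A \emph{governor} is a map $Q:\Sig\to\Sig$ with $Q[0]=0$ such that, for every $T$, there is an $\ell$ with
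\begin{equation}\label{eq.lip}
|Q[x](t)-Q[y](t)|\le\ell\max_{[0,t]}|x-y|,\qquad 0\le t\le T.
\end{equation}
In particular $Q$ is causal. By Picard iteration, \eqref{eq.net} has a unique solution, which is $C^1$ on $[0,\infty)$.

\begin{definition}\label{def.mono}
A governor $Q$ is \emph{monotone} if, for all $x,y\in\Sig$ and $t,s\in\R$, the condition
\[
x(t-a)\ge y(s-a)\quad\text{for all }a\ge0
\]
implies $Q[x](t)\ge Q[y](s)$.
\end{definition}

Taking $y=0$ shows that $Q[x]\ge0$ for as long as $x\ge0$. Taking $y=x$ shows that $Q[x]$ is nondecreasing if $x$ is. Sums and series connections of monotone governors are monotone, so the property can be checked block by block.

\begin{example}\label{ex.linear}
A linear governor with step response $K$ acts on $C^1$ signals by
\begin{equation}\label{eq.K}
Q[x](t)=\int_0^tK(t-s)\,\dot x(s)\,ds .
\end{equation}
It is monotone when $K$ is nonnegative and nondecreasing. This includes delays, integrators, and the transfer functions
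\begin{equation}\label{eq.chain}
c(s)=d+\sum_i r_i^{-1}\prod_{l=1}^{p}\frac{1+\beta_{il}\tau_{il}s}{1+\tau_{il}s},
\end{equation}
where the sum is finite, $d\ge0$, $r_i,\tau_{il}>0$ and $0\le\beta_{il}\le1$. The factors describe valve servos, steam chests and reheaters; $\beta_{il}=1$ removes a stage. The turbine model of \cite{pm17} has a single term, with $p=1$ and $\beta=0$.
\end{example}

\begin{example}\label{ex.nonlinear}
A nondecreasing Lipschitz function of $x(t)$ that vanishes at zero is a monotone governor. This covers deadbands and reserve limits. The running maximum $\max_{s\le t}x(s)$ is monotone. So is the map $x\mapsto q$ of the ramp-limited servo
\[
\dot q=\max\{-\rho,\min\{\rho,(x-q)/\tau\}\},
\]
by the comparison theorem for scalar differential equations.
\end{example}

\subsection{System frequency and Nadir}

Put $m=\sum_im_i$, $u=\sum_iu_i$ and $Q=\sum_iQ_i$. We take $u>0$; the case $u<0$ follows by reversing all signs, which preserves monotonicity. Summing \eqref{eq.net}, the COI frequency $\bar w=\sum_im_iw_i/m$ satisfies
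\begin{equation}\label{eq.coi}
m\dot{\bar w}=u-Q[\bar w]-\xi,\quad \xi:=\sum_i\big(Q_i[w_i]-Q_i[\bar w]\big).
\end{equation}
The \emph{aggregate model} is
\begin{equation}\label{eq.agg}
m\dot w=u-Q[w]\quad(t\ge0),\qquad w\in\Sig .
\end{equation}
Under the proportionality assumption of \cite{pm17}, namely $Q_i=(m_i/m)Q$ with $Q$ linear, we have $\xi\equiv0$. Then $\bar w=w$ on every lossless network. We study \eqref{eq.agg} first and return to $\xi$ in Section~\ref{sec.net}.

For a signal $x\in\Sig$ with positive initial slope, let $T_0\in(0,\infty]$ be its first positive zero. Its \emph{Nadir} is
\[
\Nad(x):=\sup_{0\le t<T_0}x(t)\in(0,\infty].
\]
For the solution of \eqref{eq.agg} we write $N(m,u)=\Nad(w)$, abbreviated to $N(m)$ or $N$, and we write $w_m$ when the inertia must be shown. If the frequency never returns to nominal, as is usual under primary control, then $N=\|w\|_\infty$, the definition used in \cite{pm17}. Proposition~\ref{prop.linf} shows that the two definitions always agree for the model of that paper.

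\begin{remark}\label{rem.horizon}
For general governors the restriction to $t<T_0$ is unavoidable. Take $c(s)=1+9/(s+1)^2$. The characteristic polynomial of \eqref{eq.agg} is
\[
ms^3+(2m+1)s^2+(m+2)s+10,
\]
which is Hurwitz exactly when $m<1/2$ or $m>2$. So $\|w\|_\infty$ is finite for $m=1/4$ and infinite for $m=1$.
\end{remark}

\subsection{A comparison principle}

Because the feedback in \eqref{eq.agg} is negative, its solutions are not ordered by their inputs. Order is recovered if the upper trajectory is frozen at its first stationary point.

\begin{lemma}\label{lem.comp}
Let $Q$ be monotone, let $m,u>0$, and let $x,y\in\Sig$ be $C^1$ on $[0,\infty)$. Let $t^*\le\infty$ be the first zero of $\dot y$ in $[0,\infty)$. Suppose that
\begin{align}
m\dot y&\ge u-Q[y] &&\text{for }0\le t\le t^*,\label{eq.super}\\
x\ge0,\quad m\dot x&\le(u-Q[x])^+ &&\text{for }0\le t\le T.\label{eq.sub}
\end{align}
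Then $x(t)\le y^*(t):=y(\min(t,t^*))$ on $[0,T]$.
\end{lemma}

\begin{proof}
Since $\dot y(0)\ge u/m>0$, the signal $y^*$ is nondecreasing, and it is $C^1$ on $[0,\infty)$. Hence $Q[y^*]$ is nondecreasing. If $t^*<\infty$, then \eqref{eq.super} gives $Q[y^*](t)\ge Q[y](t^*)\ge u$ for $t\ge t^*$. Thus $m\dot y^*\ge(u-Q[y^*])^+$ for all $t\ge0$.

Fix $\eps>0$ and put $\phi(t)=y^*(t)+\eps t^+$. As $\phi\ge y^*$,
\begin{equation}\label{eq.strict}
m\dot\phi>(u-Q[\phi])^+\quad\text{on }[0,\infty).
\end{equation}
Also, $\phi$ is a $C^1$ diffeomorphism of $[0,\infty)$. Define $\sigma:[0,T]\to[0,\infty)$ by $\phi(\sigma(t))=x(t)$. Then $\sigma(0)=0$, and $\dot\sigma=\dot x/\dot\phi(\sigma)$ is continuous.

We claim that $\dot\sigma<1$. Otherwise let $t_1$ be the first time with $\dot\sigma(t_1)\ge1$, and let $s_1=\sigma(t_1)\le t_1$. For $0\le a\le t_1$ we have $\sigma(t_1-a)\ge s_1-a$, and so
\[
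x(t_1-a)\ge\phi(s_1-a).
\]
For $a>t_1$ both sides vanish. Monotonicity gives $Q[x](t_1)\ge Q[\phi](s_1)$. By \eqref{eq.sub} and \eqref{eq.strict},
\[
m\dot x(t_1)\le\big(u-Q[\phi](s_1)\big)^+<m\dot\phi(s_1).
\]
This says $\dot\sigma(t_1)<1$, a contradiction. Therefore $\sigma(t)\le t$, so $x\le\phi$ on $[0,T]$. Now let $\eps\to0$.
\end{proof}

\section{The role of inertia}\label{sec.inertia}

\subsection{Nadir}

From now on, $t^*\le\infty$ denotes the first zero of $\dot w$ in \eqref{eq.agg}. If $t^*=\infty$, then $w(t^*)$ means the limit of $w$.

\begin{theorem}[Nadir]\label{thm.main}
Consider the aggregate model \eqref{eq.agg} with a monotone governor $Q$.
\begin{enumerate}
\item[(a)] The Nadir is $N=w(t^*)$.
\item[(b)] For $m'\ge m>0$,
\begin{equation}\label{eq.main}
\frac{m}{m'}\,N(m)\le N(m')\le N(m).
\end{equation}
Neither constant can be improved, for any $m,m'$.
\item[(c)] The Nadir is nondecreasing in $u$, and does not increase when a monotone governor is added to $Q$.
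\end{enumerate}
\end{theorem}

\begin{proof}
Let $x$ solve \eqref{eq.agg} with inertia $m'\ge m$, step $u'\in(0,u]$ and governor $Q+P$, where $P$ is monotone. Until $x$ returns to zero we have $P[x]\ge0$. Hence $m'\dot x\le u-Q[x]$, which implies \eqref{eq.sub}. Lemma~\ref{lem.comp} with $y=w$ gives
\[
\Nad(x)\le w(t^*)\le N(m).
\]
The case $x=w$ is (a). The general case gives (c) and the right inequality in \eqref{eq.main}.

For the left inequality take $x=(m/m')w$. Before $T_0$ we have $0\le x\le w$, so
\[
m'\dot x=u-Q[w]\le u-Q[x].
\]
Lemma~\ref{lem.comp} with inertia $m'$ and $y=w_{m'}$ gives $x\le N(m')$.

For pure damping, $Q[x]=dx$, the Nadir is $u/d$ for all $m$. For a delayed droop, $Q[x](t)=kx(t-h)$ with $kh\ge m$, integration over $[0,2h]$ gives $t^*=h+m/k$ and
\begin{equation}\label{eq.delay}
N(m)=\frac{uh}{m}+\frac{u}{2k}.
\end{equation}
So $N(m')/N(m)\to m/m'$ as $k\to\infty$.
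\end{proof}

The theorem has some direct consequences.
\begin{itemize}
\item The inertias that meet a given Nadir limit form an interval extending to infinity. A minimum inertia can therefore be found by bisection.
\item Each simulation in that search may stop at the first stationary point, however slow the remaining dynamics are.
\item No stability assumption is involved. In the example of Remark~\ref{rem.horizon}, $N(m)$ is nonincreasing across the unstable range as well.
\end{itemize}

\subsection{Necessity of monotonicity}

A grid combines many devices, so a useful guarantee for one device should hold regardless of which well-behaved devices accompany it. In this sense Theorem~\ref{thm.main} cannot be extended to any other stable rational governor with nonnegative feedthrough.

\begin{theorem}[Converse]\label{thm.converse}
Let $Q_0$ be linear, with a stable, proper, rational transfer function $c(s)$ such that $c(\infty)\ge0$. The following are equivalent.
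\begin{enumerate}
\item[(i)] The step response of $Q_0$ is nondecreasing.
\item[(ii)] For every monotone governor $P$ and every $u>0$, the Nadir of \eqref{eq.agg} with $Q=Q_0+P$ is nonincreasing in $m$.
\end{enumerate}
If (i) fails, the two responses that violate (ii) can be taken bounded and positive for all $t>0$, so that their Nadirs are their $\mathcal L_\infty$ norms.
\end{theorem}

The proof is in Appendix~\ref{app.converse}. It uses a dip in the step response to make the heavier system cross a threshold \emph{faster} than the lighter one. A delayed relay at that threshold, similar to load shedding, turns the larger slope into a larger Nadir. The gains in the construction are large, and we do not claim that they are typical of real systems.

\section{Application to linear machines}\label{sec.linear}

The results of this section hold exactly for the COI of proportional machines, on any lossless network. In the first two subsections $Q$ is given by \eqref{eq.K}, with $K$ nonnegative and nondecreasing and $0<K(\infty)<\infty$. The equilibrium frequency is $w_\infty=u/K(\infty)$, and $N$ is proportional to $u$.

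\subsection{Sensitivity of the Nadir}

\begin{proposition}\label{prop.exponent}
Let $Q$ be a linear monotone governor as above, and let $m'>m$.
\begin{enumerate}
\item[(a)] $N(m)$ is finite. If $N(m)>w_\infty$, then $N(m')<N(m)$.
\item[(b)] If $Q$ has the form \eqref{eq.chain} with $p\ge1$, then
\[
N(m')\ge\Big(\frac{m}{m'}\Big)^{p/(p+1)}N(m),
\]
and the constant is the best possible for this family.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app.exponent}. By (b), doubling the inertia of a fleet of first-order turbines reduces the Nadir by less than $30\%$, whatever their gains and time constants. With two stages the limit is about $37\%$. The limit for all monotone governors, from \eqref{eq.main}, is $50\%$.

\subsection{The $\mathcal L_\infty$ norm and RoCoF}

\begin{proposition}\label{prop.linf}
Let $Q$ be a linear monotone governor as above. Suppose that either
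\begin{enumerate}
\item[(a)] $N(m)\le2w_\infty$; or
\item[(b)] $c(s)=d+\sum_ir_i^{-1}/(\tau_is+1)$, with $d\ge0$ and arbitrary $r_i,\tau_i>0$.
\end{enumerate}
Then
\[
\|w\|_\infty=N(m),\qquad\|\dot w\|_\infty=\dot w(0)=\frac um .
\]
\end{proposition}

The proof is in Appendix~\ref{app.linf}. We note three points.
\begin{itemize}
\item Case (b) and Proposition~\ref{prop.exponent}(a) contain the monotonicity and RoCoF results of \cite{pm17,pm20}. They need neither under-damping nor a common time constant in the aggregate governor.
\item Case (a) allows any order and any delays. By Theorem~\ref{thm.main}, once it holds for one inertia it holds for all larger ones.
\item For the RoCoF, the constant $2$ in (a) is sharp. In the example \eqref{eq.delay} we have $m\dot w(t^*+h)=u(1-N/w_\infty)$, and $N/w_\infty=kh/m+1/2$ takes every value above $2$. There (a) reads $kh/m\le3/2$, the classical threshold for scalar delay equations \cite{yorke}.
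\end{itemize}

\subsection{Passive governors}

Passivity is the usual structural assumption on machine models, since it ensures stability of the linearized network \cite{pm20}. We now drop monotonicity and ask what passivity says about inertia. Let $\mathcal P_\nu$ be the set of real-rational, proper, stable $c(s)$ of degree at most $\nu$ with $\re c(j\omega)>0$ for all real $\omega$.

\begin{theorem}\label{thm.passive}
Consider \eqref{eq.agg} with a governor of transfer function $c$. For every $0<m<m'$ and every $\nu\ge0$,
\[
\Big\lfloor\frac\nu2\Big\rfloor\le\sup_{c\in\mathcal P_\nu}\frac{\|w_{m'}\|_\infty}{\|w_m\|_\infty}\le2e(\nu+2).
\]
If $\nu\ge4$, there is also a $c\in\mathcal P_\nu$ with $N(m')>N(m)$.
\end{theorem}

The proof is in Appendix~\ref{app.passive}. The lower bound holds however close $m'$ is to $m$. In the example, the lighter machine has $\lfloor\nu/2\rfloor$ oscillatory modes, each of which dies out before the next one has risen. The added inertia almost removes their damping, and their peaks add up. The upper bound adapts the proof of the Kreiss matrix theorem in \cite{lt,spijker}.

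\section{Model with non-proportional machines}\label{sec.net}

In a general network the mismatch $\xi$ in \eqref{eq.coi} is not zero. Lemma~\ref{lem.comp} shows that it affects the Nadir no more than a constant change of the step by the same amount. No factor growing with time appears.

\begin{proposition}\label{prop.net}
Let all the $Q_i$ in \eqref{eq.net} be monotone. If $|\xi|\le\eps<u$ until $\bar w$ first returns to zero, then
\begin{equation}\label{eq.sandwich}
N(m,u-\eps)\le\Nad(\bar w)\le N(m,u+\eps).
\end{equation}
\end{proposition}

\begin{proof}
For the upper bound, apply Lemma~\ref{lem.comp} with step $u+\eps$, with $x=\bar w$ and with $y$ the aggregate response to that step. For the lower bound, apply it with step $u-\eps$, with $y=\bar w$ and with $x$ the aggregate response to that step. Here \eqref{eq.super} holds because $\bar w$ cannot return to zero before it has a stationary point.
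\end{proof}

To bound $\eps$ in advance, let $p^e=L\theta$ for a connected network. Let $M=\mathrm{diag}(m_i)$, and let $\lambda_1$ be the smallest positive eigenvalue of $M^{-1/2}LM^{-1/2}$. We assume the following.
\begin{itemize}
\item $Q_i[x]=d_ix+P_i[x]$, with $d_i>0$ and $P_i$ monotone.
\item $Q_i$ satisfies \eqref{eq.lip} with a constant $\ell_i$ independent of $T$.
\item For some $B\in(0,\infty]$, the output $P_i[x]$ is $\rho_i$-Lipschitz in time on any interval $[0,T]$ where $|x|\le B$.
\end{itemize}
Ramp-limited servos meet the last condition with $B=\infty$. Stable, strictly proper rational $P_i$ meet it with any finite $B$. Put $\gamma=\min_id_i/m_i$, $\Gamma=\max_id_i/m_i$, $\ell=\sum_i\ell_i$, and
\begin{align*}
E&=\max\Big\{2\sum_i\frac{u_i^2}{m_i},\ \frac{60}{\gamma^2}\sum_i\frac{\rho_i^2}{m_i}\Big\},\\
\delta&=\Big(\frac{E}{\lambda_1\min_im_i}\Big)^{1/2}.
\end{align*}

\begin{proposition}\label{prop.conn}
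Under these assumptions, suppose that $\lambda_1\ge\Gamma^2$, $\ell\delta<u$ and $N(m,u+\ell\delta)+\delta<B$. Then \eqref{eq.sandwich} holds with $\eps=\ell\delta$.
\end{proposition}

The proof, in Appendix~\ref{app.conn}, is a standard energy estimate; a similar coherence bound for static nonlinear damping appears in \cite{liu}. For stable, strictly proper, rational monotone $P_i$ it gives
\[
\Nad(\bar w)=N(m)\big(1+O(\lambda_1^{-1/2})\big).
\]
Suppose that such a fleet has $N(m)>w_\infty$. By Proposition~\ref{prop.exponent}(a), any given addition of inertia, wherever it is placed, then strictly lowers the COI Nadir on all networks with sufficiently large $\lambda_1$.

\begin{remark}
Some condition on the coupling is needed. Join two buses by a line of susceptance $b$, with $Q_1=0$ and $Q_2[x]=d_2x$, and apply the step at bus~1. As $d_2\to\infty$, bus~2 becomes an infinite bus, and on bounded intervals
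\[
\bar w(t)\to\frac{u\sqrt{m_1/b}}{m_1+m_2}\,\sin\big(t\sqrt{b/m_1}\big).
\]
This amplitude increases with $m_1$ for $m_1<m_2$.
\end{remark}

\section{Conclusions}\label{sec.concl}

In the aggregate model, the benefit of inertia for the Nadir rests on an order property of the governors. It survives high order, heterogeneity, delays, deadbands and limits, provided each block is monotone and the Nadir is measured before the frequency returns to nominal. The number of stages determines how large the benefit can be. Passivity alone allows added inertia to raise the peak deviation by a factor proportional to the order of the model.

Three matters remain outside these results. Hydro turbines, whose step response starts in the wrong direction, are not monotone, and by Theorem~\ref{thm.converse} a guarantee for them must restrict the rest of the fleet. For networks that do not aggregate exactly we have two-sided bounds, rather than exact monotonicity. Finally, we have not addressed the Nadir at individual buses or the synchronization cost.

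\appendices

\section{Proof of Theorem \ref{thm.converse}}\label{app.converse}

If (i) holds, then $Q_0+P$ is monotone and Theorem~\ref{thm.main} applies. Suppose that (i) fails. Then the step response has negative derivative on some interval $[t_0,T]$ with $0<t_0<T$. Fix $t_1\in(t_0,T)$. We build $P$ as a sum of three monotone governors.

\emph{Step 1: a linear term.} Add to $Q_0$ the governor with step response $B_0+B_1\min(t,t_0)$, where $B_0,B_1>0$ are large. Call the sum $Q_1$ and its step response $K$. On $[0,T]$, the function $K$ is Lipschitz and nonnegative, increases strictly up to $t_0$, and decreases strictly afterwards. By stability, $Q_1$ satisfies \eqref{eq.lip} with a constant $\ell$ independent of the horizon.

For $b>K(t_0)$ put $Z(t)=\int_0^t(b-K)$, which is strictly increasing on $[0,T]$. As $b\downarrow K(t_0)$, the ratio $\dot Z/Z$ tends to zero at $t_0$ and to a positive limit at $t_1$. Fix $b$ so that
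\begin{equation}\label{eq.ratio}
\dot Z(t_0)/Z(t_0)<\dot Z(t_1)/Z(t_1).
\end{equation}

\emph{Step 2: a saturating droop.} For small $\eps>0$, add the static governor $\eps^{-2}\min(x^+,1)$ and take $u=\eps^{-2}+b$. Let $x_k$ be the response with inertia $\mu_k=Z(t_k)/\eps$, for $k=0,1$. Note that $\mu_0<\mu_1$. While $x_k\ge0$,
\[
\mu_k\dot x_k=\eps^{-2}(1-x_k)^++b-Q_1[x_k].
\]
Let $I_k$ be the largest initial subinterval of $[0,T]$ on which $x_k\le1+2\eps$, and let $\beta=(b-K(t_0))/2$. For as long as $\dot x_k\ge0$ in $I_k$, formula \eqref{eq.K} gives $Q_1[x_k]\le(1+2\eps)K(t_0)\le b-\beta$. So $\dot x_k$ cannot vanish, and throughout $I_k$
\[
\mu_k\dot x_k\ge\eps^{-2}(1-x_k)^++\beta .
\]
It follows that $x_k$ reaches $1$ at a time
\[
t_\eps\le\mu_k\eps^2\log(1+\eps^{-2}/\beta),
\]
which tends to zero with $\eps$. For $t\ge t_\eps$ in $I_k$, formula \eqref{eq.K} gives $Q_1[x_k](t)=K(t)+O(t_\eps+\eps)$. Hence, uniformly for such $t$,
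\[
\frac{\dot x_k(t)}{\eps}=\frac{\dot Z(t)}{Z(t_k)}+o(1),\quad
\frac{x_k(t)-1}{\eps}=\frac{Z(t)}{Z(t_k)}+o(1).
\]
Thus $x_k$ crosses the level $1+\eps$ at a time $s_k=t_k+o(1)$. By \eqref{eq.ratio} we can fix $\eps$ so small that
\[
\dot x_0(s_0)<\dot x_1(s_1),\qquad \eps<1,\qquad \eps^{-2}>8\ell .
\]
Then fix $h,\kappa>0$ so small that $\dot x_k\ge\kappa$ on $[0,s_k+h]$, and that the values $X_k=x_k(s_k+h)$ satisfy $1<X_0<X_1<2$.

\emph{Step 3: a delayed relay.} Let $C=b+2\ell$ and add
\[
R[x](t)=\min\Big\{C,\ A\big(\max_{s\le t-h}x(s)-1-\eps\big)^+\Big\},
\]
with $A\ge C/(\kappa h)$. This governor is monotone. It leaves $x_k$ unchanged up to time $s_k+h$, and it equals $C$ from time $s_k+h+C/(A\kappa)$ onward.

Consider times after $s_k+h$, for as long as $1/2\le x_k\le2$. There $|Q_1[x_k]|\le2\ell$. Where $x_k=1/2$ we have $\mu_k\dot x_k\ge\eps^{-2}/2-4\ell>0$, so the lower boundary is not crossed. Where $x_k\ge1$ we have $\mu_k\dot x_k\le C-R[x_k]$, and so
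\[
x_k\le X_k+\frac{C^2}{\mu_kA\kappa}.
\]
For large $A$ this is below $2$, so both bounds hold for all later times. The responses are therefore bounded and positive for $t>0$, and $N(\mu_k)\to X_k$ as $A\to\infty$. For large $A$ we get $N(\mu_0)<N(\mu_1)$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop.exponent}}\label{app.exponent}

\emph{(a)} If a response has $t^*=\infty$, it is increasing and $Q[w]<u$. Monotone convergence then gives $K(\infty)N\le u$, that is, $N\le w_\infty$. If $t^*<\infty$, then $N=w(t^*)$. So $N$ is always finite.

Now let $N(m)>w_\infty$, and let $t^*$ refer to $w_{m'}$. If $t^*=\infty$, then $N(m')\le w_\infty<N(m)$. Otherwise, use the Laplace transform $u/(s(\mu s+c(s)))$ of $w_\mu$, where $c$ is the transfer function of $Q$. It gives the convolution identity
\begin{equation}\label{eq.conv}
w_\mu-w_{m'}=\frac{m'-\mu}{u}\;\dot w_\mu*\dot w_{m'} .
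\end{equation}
As $\mu\uparrow m'$, we have $w_\mu\to w_{m'}$ in $C^1[0,t^*]$ by Gronwall's inequality. Also $\dot w_{m'}>0$ on $[0,t^*)$. For $\mu\in(m,m')$ close to $m'$, it follows that $w_\mu>0$ on $(0,t^*]$ and that the convolution is positive at $t^*$. By Theorem~\ref{thm.main},
\[
N(m)\ge N(\mu)\ge w_\mu(t^*)>w_{m'}(t^*)=N(m').
\]
When $K$ is smooth and $t^*$ is a simple zero of $\dot w$, as in the under-damped case of \cite{pm17}, \eqref{eq.conv} and the implicit function theorem also give $\partial N/\partial m=-(\dot w*\dot w)(t^*)/u<0$.

\emph{(b)} We first show that the step response of \eqref{eq.chain} satisfies
\begin{equation}\label{eq.growth}
K(\alpha t)\le\alpha^pK(t),\qquad\alpha\ge1,\ t\ge0 .
\end{equation}
A constant satisfies this with exponent $0$. Suppose $K\ge0$ satisfies it with exponent $l$, and let $K_1$ be the output of a lag driven by $K$. Then
\[
K_1(\alpha t)=\frac\alpha\tau\int_0^te^{-\alpha(t-s)/\tau}K(\alpha s)\,ds\le\alpha^{l+1}K_1(t).
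\]
Each factor in \eqref{eq.chain} equals $\beta+(1-\beta)/(1+\tau s)$, so it raises the exponent by at most one. Sums preserve the inequality, and \eqref{eq.growth} follows.

Let $w=w_m$, choose $\alpha$ with $\alpha^{p+1}=m'/m$, and put $x(t)=\alpha^{-p}w(t/\alpha)$. For $t$ before the first zero of $\dot w$, formulas \eqref{eq.K} and \eqref{eq.growth} give
\[
Q[x](\alpha t)=\int_0^t\alpha^{-p}K(\alpha(t-s))\,\dot w(s)\,ds\le Q[w](t).
\]
Hence $m'\dot x(\alpha t)=m\dot w(t)\le u-Q[x](\alpha t)$. Lemma~\ref{lem.comp} with $y=w_{m'}$, together with Theorem~\ref{thm.main}(a), gives $\alpha^{-p}N(m)\le N(m')$.

For sharpness consider the monotone governor $1/s^p$, for which $K(t)=t^p/p!$. Equality holds in \eqref{eq.growth}, so $x=w_{m'}$ and the ratio of the Nadirs is exactly $\alpha^{-p}$. Here $t^*<\infty$, since otherwise $Q[w]$ would be unbounded. Also $\dot w$ changes sign at $t^*$, because $Q[w]$ increases strictly while $w>0$. The governors $\tau^p/(\tau s+1)^p$ have the form \eqref{eq.chain}, and their impulse responses converge locally uniformly to that of $1/s^p$ as $\tau\to\infty$. The frequency responses therefore converge in $C^1$ on bounded intervals, and so do the first stationary times and the Nadirs. \hfill$\blacksquare$

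\section{Proof of Proposition \ref{prop.linf}}\label{app.linf}

\emph{Case (a).} We show that $0\le w\le N$ for all time. This is clear if $t^*=\infty$. Otherwise the frozen response $w^*(t)=w(\min(t,t^*))$ satisfies
\[
m\dot w^*(t)+Q[w^*](t)=u+R(t-t^*),
\]
where $R(a)=Q[w^*](t^*+a)-u$ for $a\ge0$ and $R(a)=0$ for $a\le0$. The function $R$ is continuous and nondecreasing, with limit $K(\infty)N-u$. By superposition of steps,
\[
w(t)=N-\frac1u\int_0^\infty w(t-t^*-a)\,dR(a),\qquad t\ge t^*.
\]
The measure $dR/u$ is nonnegative and has mass $N/w_\infty-1\le1$. So if $0\le w\le N$ on $[0,kt^*]$, the same holds on $[0,(k+1)t^*]$. Induction on $k$ gives $\|w\|_\infty=N$. Moreover $0\le Q[w]\le K(\infty)N\le2u$, so $|m\dot w|\le u$.

\emph{Case (b), RoCoF.} Write $m\dot w=u-dw-\sum_iq_i$, with $\tau_i\dot q_i=r_i^{-1}w-q_i$. Then
\[
\frac12\frac{d}{dt}\Big(m\dot w^2+\sum_i\tau_ir_i\dot q_i^2\Big)=-d\dot w^2-\sum_ir_i\dot q_i^2\le0 .
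\]
Since $\dot q_i(0)=0$, we get $|\dot w|\le\dot w(0)$.

\emph{Case (b), Nadir.} Pure damping is covered by (a). Otherwise merge equal time constants and write
\[
c(s)=d+\sum_{i=1}^k\frac{b_i}{s+z_i},\quad b_i>0,\quad 0<z_1<\dots<z_k .
\]
The function $ms+c(s)$ has positive real part for $\re s\ge0$, so its $k+1$ zeros lie in the open left half-plane. It changes sign between consecutive poles, so it has zeros $-\zeta_i$ with $z_i<\zeta_i<z_{i+1}$, for $1\le i<k$. Let $\chi(s)$ be the real monic quadratic formed from the other two zeros, and put $\zeta_0=0$. The Laplace transform of $w$ is
\[
\frac{u}{m\chi(s)}\,\frac{\prod_{i=1}^k(s+z_i)}{\prod_{i=0}^{k-1}(s+\zeta_i)}
=\frac{u}{m\chi(s)}\Big(1+\sum_{i=0}^{k-1}\frac{a_i}{s+\zeta_i}\Big).
\]
Each $a_i=\prod_l(z_l-\zeta_i)/\prod_{l\ne i}(\zeta_l-\zeta_i)$ is positive, because the numerator and the denominator both have $i$ negative factors.

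If $\chi$ has real roots, then $1/\chi$ has a positive impulse response. So $w>0$ for all $t>0$, and $\|w\|_\infty=N$.

Otherwise $\chi>0$ on the real axis, and $w=f+v$. Here $f$ is a positive combination of the functions $e^{-\zeta_it}$, and $v$ is a damped sinusoid. We have $\dot v(0)=u/m-\dot f(0)>0$. Let $t_1$ be the first zero of $\dot v$. Then $v(t_1)>0$, and $|v(t)|\le v(t_1)$ for $t\ge t_1$. Since $f$ is positive and nonincreasing,
\[
w(t_1)>0,\qquad |w(t)|\le w(t_1)\quad\text{for }t\ge t_1 .
\]
On $[0,t_1)$ the function $\log\dot v$ is strictly concave, while $\log(-\dot f)$ is convex unless $\dot f\equiv0$. So $\dot w$, which starts positive, changes sign at most once there. Hence $w>0$ on $(0,t_1]$, and $\|w\|_\infty=\max_{[0,t_1]}w=N$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm.passive}}\label{app.passive}

By linearity we take $u=1$.

\subsection*{Upper bound}

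We use Spijker's lemma \cite{spijker}: if $W$ is rational of degree at most $k$ and has no pole on a circle $\mathcal C$, then
\[
\int_{\mathcal C}|dW/ds|\,|ds|\le2\pi k\sup_{\mathcal C}|W| .
\]
By a M\"obius change of variable, the same holds on any line on which $W$ is bounded.

The function $g_\mu(s)=1/(\mu s+c(s))$ maps the open right half-plane into itself. For real $\sigma>0$,
\[
0<g_{m'}(\sigma)\le g_m(\sigma)=\sigma\int_0^\infty e^{-\sigma t}w_m(t)\,dt\le\|w_m\|_\infty .
\]
For $s=\sigma e^{j\vartheta}$ with $|\vartheta|<\pi/2$, the Schwarz--Pick lemma gives
\[
\Big|\frac{g_{m'}(s)-g_{m'}(\sigma)}{g_{m'}(s)+g_{m'}(\sigma)}\Big|\le\Big|\frac{s-\sigma}{s+\sigma}\Big|=\tan\frac{|\vartheta|}2 .
\]
Hence $|g_{m'}(s)|\le g_{m'}(\sigma)(1+\sin|\vartheta|)/\cos\vartheta$. The transform $W(s)=g_{m'}(s)/s$ of $w_{m'}$ therefore satisfies
\[
|W(s)|\le2\|w_m\|_\infty/\re s ,
\]
and it has degree at most $\nu+2$. The transform of $t\,w_{m'}(t)$ is $-dW/ds$. Inverting it along the line $\re s=1/t$ gives
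\[
t|w_{m'}(t)|\le\frac e{2\pi}\int\Big|\frac{dW}{ds}\Big||ds|\le e(\nu+2)\cdot2t\|w_m\|_\infty .
\]

\subsection*{Lower bound}

\emph{Step 1: the heavier machine.} Fix $S>0$, and let $a=1/(m'S)$ and $\Delta=m'-m$. For distinct $\omega_1,\dots,\omega_k>0$ with sum $\Omega<1/m'$, put
\begin{equation}\label{eq.f}
f(s)=\frac{1/m'-\Omega}{s+a}+\sum_{i=1}^k\frac{\omega_is}{s^2+\omega_i^2}.
\end{equation}
Its step response is
\begin{equation}\label{eq.fstep}
S(1-m'\Omega)(1-e^{-at})+\sum_{i=1}^k\sin\omega_it .
\end{equation}
The function $f$ is positive real, and $sf(s)\to1/m'$ at infinity. Inversion and removal of a pole at infinity preserve positive realness. So $c_0=1/f-m's$ is positive real and proper, of degree at most $2k$. With this governor the heavier machine is $f$, and the lighter machine is
\[
g=\frac1{ms+c_0}=\frac f{1-\Delta sf}.
\]
Write $f=A/B$ in lowest terms, with $B=(s+a)\prod_i(s^2+\omega_i^2)$. Then $g=A/D$ in lowest terms, where $D=B-\Delta sA$ has degree $2k+1$ and leading coefficient $m/m'$.

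All roots of $D$ lie in the open left half-plane. Indeed, $g$ is positive real, so only the imaginary axis must be excluded. At $\pm j\omega_i$ we have $B=0$ and $sA\ne0$, so $D\ne0$. At any other point of the axis, $D=0$ would make $f$ purely imaginary, whereas $\re f>0$ there. Hence the step response $w$ of $g$ converges to $g(0)=f(0)\in(0,S]$.

\emph{Step 2: the lighter machine.} Fix $\eta>0$. We claim that the $\omega_i$ can be chosen rationally independent, with $\Omega$ as small as we wish, so that
\begin{equation}\label{eq.ind}
\|w\|_\infty<S+1+\eta .
\end{equation}
For $k=0$ we have $c_0=1/S$ and $\|w\|_\infty=S$. Suppose \eqref{eq.ind} holds for $f$. Appending a small frequency $\omega$ in \eqref{eq.f} gives
\[
f_\omega(s)=f(s)+\frac{\omega s}{s^2+\omega^2}-\frac\omega{s+a},
\]
with corresponding $g_\omega=A_\omega/D_\omega$ and step response $w_\omega$. As $\omega\to0$, we have $A_\omega\to s^2A$ and $D_\omega\to s^2D$ coefficientwise.

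Fix a contour in the open left half-plane that encloses the roots of $D$. For small $\omega$ it encloses all but two poles of $g_\omega$, and $g_\omega\to g$ uniformly on it. Also $g_\omega(0)\to g(0)$. So the residues of $e^{st}g_\omega(s)/s$ at the origin and inside the contour add up to $w(t)+o(1)$, uniformly for $t\ge0$.

To find the other two poles, put $s=\omega z$ and
\[
n_\omega(z)=z+(z^2+1)\Big(f(\omega z)-\frac\omega{\omega z+a}\Big).
\]
Then $n_\omega\to z+(z^2+1)f(0)$ locally uniformly, and
\[
g_\omega(\omega z)=\frac{n_\omega(z)}{z^2+1-\Delta\omega z\,n_\omega(z)} .
\]
By Hurwitz's theorem the remaining poles are $\omega z_\omega$ and its conjugate, with $z_\omega\to j$. They are simple, and the residue of $g_\omega(s)/s$ at $\omega z_\omega$ tends to $1/(2j)$. By Step~1, $\re z_\omega<0$. Therefore, uniformly for $t\ge0$,
\[
w_\omega(t)=w(t)+\im e^{\omega z_\omega t}+o(1).
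\]
Choose $T$ so that $|w|<S+\eta/2$ after $T$. The middle term has modulus at most $1$, and it tends to zero uniformly on $[0,T]$. So \eqref{eq.ind} holds for $w_\omega$ whenever $\omega$ is small enough. Such an $\omega$ can be taken rationally independent of the previous frequencies, and the claim follows by induction.

\emph{Step 3: strict passivity.} Let $k=\lfloor\nu/2\rfloor$. For $\eps>0$, the governor $c(s)=c_0(s+\eps)+m\eps$ belongs to $\mathcal P_\nu$. With inertia $m$ its closed loop is $g(s+\eps)$, whose impulse response tends to that of $g$ in $\mathcal L_1$ as $\eps\to0$. So $\|w_m\|_\infty<S+1+\eta$ for small $\eps$. With inertia $m'$, the response tends to \eqref{eq.fstep} in $C^1$ on bounded intervals. By Kronecker's theorem, the supremum of \eqref{eq.fstep} is $S(1-m'\Omega)+k$.

Letting $\eps$, then $\Omega$ and $\eta$, tend to zero shows that the supremum in the theorem is at least $(S+k)/(S+1)$. This tends to $k$ as $S\to0$.

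For the last assertion take $k=2$ and $S=3$. If $\Omega$ is small, then \eqref{eq.fstep} is positive for all $t>0$: the sines are nonnegative until $t=\pi/\Omega$, and by then the first term exceeds $2$. By the $C^1$ convergence above, the parameters can be chosen so that $N(m')>9/2$, while $N(m)\le\|w_m\|_\infty<9/2$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop.conn}}\label{app.conn}

In this appendix $w$ is the vector of bus frequencies. Put $\tilde w=w-\bar w\mathbf 1$, $z=\dot w$, $D=\mathrm{diag}(d_i)$ and $q_i=P_i[w_i]$. Consider an interval $[0,T]$, before the return of $\bar w$ to zero, on which all $|w_i|\le B$. There $z$ is Lipschitz, and almost everywhere
\[
M\dot z=-Dz-Lw-\dot q .
\]
Define nonnegative $\alpha,\beta,\varrho$ by
\[
\alpha^2=z^TMz,\quad\beta^2=w^TLw,\quad\varrho^2=\sum_i\rho_i^2/m_i .
\]
Let $H=\alpha^2+\beta^2$ and $V=H+\gamma\,\tilde w^TMz$. Since $\mathbf 1^TM\tilde w=0$, we have $\tilde w^TM\tilde w\le\beta^2/\lambda_1$. Together with $\gamma\le\Gamma\le\sqrt{\lambda_1}$, this gives $H/2\le V\le3H/2$. Next,
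\begin{align*}
\dot H&=-2z^TDz-2z^T\dot q\le-2\gamma\alpha^2+2\varrho\alpha,\\
\frac d{dt}\tilde w^TMz&=\dot{\tilde w}^TMz-\tilde w^TDz-\beta^2-\tilde w^T\dot q\\
&\le\alpha^2+\alpha\beta-\beta^2+\varrho\beta/\sqrt{\lambda_1}.
\end{align*}
Consequently
\[
\dot V\le-\gamma(\alpha^2-\alpha\beta+\beta^2)+\varrho(2\alpha+\beta)\le-\frac\gamma2H+\varrho\sqrt{5H}.
\]
The right side is negative when $H>20\varrho^2/\gamma^2$, and hence when $V>30\varrho^2/\gamma^2$. Since $V(0)=\sum_iu_i^2/m_i$, we obtain $H\le2V\le E$. Therefore $|\tilde w_i|\le\delta$ for every $i$, and $|\xi|\le\ell\delta$ on $[0,T]$ by \eqref{eq.lip}.

Lemma~\ref{lem.comp} now gives $0\le\bar w\le N(m,u+\ell\delta)$ on $[0,T]$. So $|w_i|\le N(m,u+\ell\delta)+\delta<B$ there. By continuity, no $|w_i|$ can reach $B$ before $\bar w$ returns to zero. Thus $|\xi|\le\ell\delta$ during that whole period, and Proposition~\ref{prop.net} applies. \hfill$\blacksquare$

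\end{document}
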